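\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs for Robust Fairness\\ with Noisy Protected Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness constraints refer to protected groups, yet group membership is often
recorded with error. Wang et al.\ (2020) gave an algorithm that approaches
optimality and feasibility under constraints that are robust to such error.
Their analysis uses two nested games. We prove their convergence theorem under
the same hypotheses, with explicit constants, by summing a single inequality.
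We then obtain the best responses that the algorithm needs from one pointwise
inequality and one oracle call, which removes the inner game altogether. This
also repairs the construction, since we show by example that the original inner
routine can fail. The proofs use no regret theorem, minimax theorem or strict
feasibility condition.
\end{abstract}

\section{Introduction}

A classifier is commonly called fair if some rate, such as its true positive
rate, is nearly the same in every protected group. In many datasets the true
group $G$ is unavailable and only a noisy label $\hat G$ is observed. A model
that is fair for $\hat G$ may then be unfair for $G$.

Wang, Guo, Narasimhan, Cotter, Gupta and Jordan~\cite{wang} bounded this
unfairness by a total variation (TV) distance. They also proposed training
against all soft group assignments that agree with a known noise model. Their
main optimization result, and the main subject of this paper, is that $T$ rounds
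of their \emph{ideal algorithm} solve this robust problem to within
$O(T^{-1/4})$ plus the errors of its subroutines
\cite[Theorem 4, Appendix D.1]{wang}.

\textbf{Contributions:}
\begin{enumerate}
\item We prove that theorem, for the same algorithm and parameters, from one
telescoping inequality (Theorem~\ref{thm:main}).
\item We implement the algorithm's best-response step with a single minimization
(Theorem~\ref{thm:br}), and show that the routine it replaces does not have the
guarantee claimed for it (Appendix~\ref{app:example}).
\item For completeness, we include direct coupling proofs of the TV bounds of
\cite{wang} (Section~\ref{sec:naive}). This part is textbook material, and we
claim no improvement on the textbook argument.
\end{enumerate}

The first simplification concerns the outer loop. The original proof bounds the
regret of each of two players, averages the multipliers and passes through the
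value of a game. We compare each iterate directly with a feasible model and
track one squared distance. The error in the gradient is absorbed by the
projection, so the norm of the inexact gradient never has to be bounded. The
squared distance is also what drives the usual regret bound, so the saving here
comes from removing the layers built on top of it.

The second simplification is the larger one. The step that \cite{wang} singles
out as challenging is the best response, because the set of admissible
assignments changes with the model. It is handled there by relaxing that set,
introducing and bounding a second family of multipliers, exchanging a minimum
with a maximum, and running a second regret analysis. All of this can be replaced
by the inequality
\begin{equation}\label{eq:pointwise}
HW\le SW+(H-S)_+\qquad(H,S\in\R,\ 0\le W\le1)
\end{equation}
and its equality case, where $z_+=\max(z,0)$.

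\section{Related work}

\textbf{Constrained optimization as a game:}
Agarwal et al.~\cite{agarwal} and Cotter et al.~\cite{cotter} use a regret bound
to obtain an approximate equilibrium, and then deduce optimality and feasibility.
The proof in \cite{wang} follows this route. We keep one of its devices, which
already appears in \cite{agarwal}: testing against the vertices of the set of
multipliers.

\textbf{Direct analyses of dual ascent:}
Telescoping a squared distance is the classical way to analyze projected
gradient methods \cite{zinkevich,nedic}. The closest direct proof we know is
Neely's drift-plus-penalty analysis~\cite{neely}, which also compares each
iterate with a feasible solution. Its feasibility step needs each multiplier to
grow by at least its gradient step. The algorithm of \cite{wang} caps the
multipliers, so that step does not apply to it. Our handling of the gradient
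error, as a nonnegative term evaluated at the new iterate, is borrowed from
composite mirror descent~\cite{duchi}.

\textbf{Worst-case group assignments:}
The robust criteria are due to Kallus et al.~\cite{kallus}, who also give closed
forms for two groups. Sharp bounds on a subgroup mean by trimming go back to
Horowitz and Manski~\cite{hm} and Cross and Manski~\cite{cm}. The expression of a
tail mean as a minimum over a threshold is due to Rockafellar and
Uryasev~\cite{ru}, and replacing an inner maximum by its dual is standard in
robust optimization~\cite{bental}. Lemma~\ref{lem:threshold} combines these
ideas, and its proof is the Neyman--Pearson argument. What we add is the
observation that they make the inner game of \cite{wang} unnecessary.

\section{Optimization problem setup}

We follow the notation of \cite{wang}. An example has features $X\in\R^D$, a
label $Y\in\{0,1\}$, a true group $G\in\{1,\dots,m\}$ and a noisy group
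$\hat G\in\{1,\dots,\hat m\}$. Every group has positive probability, and the
distribution may be an empirical one. A model $\theta\in\Theta$ predicts
$\hat Y=\Ind(\phi(X;\theta)>0)$ and has expected loss $f(\theta)$. Given a
fairness metric $h$, put
\[
g_j(\theta)=\E[h(\theta,X,Y)\mid G=j],\qquad
\hat g_j(\theta)=\E[h(\theta,X,Y)\mid \hat G=j].
\]
The goal is to minimize $f$ subject to $g_j\le0$ for every $j$. No convexity is
assumed.

\section{Bounds for the na\"ive approach}\label{sec:naive}

In this section $\hat m=m$, and the constraints are imposed on $\hat g_j$ in
place of $g_j$. Let $p_j$ and $\hat p_j$ be the laws of $(X,Y)$ given $G=j$ and
given $\hat G=j$. As in \cite{wang}, $TV(p,p')$ is the infimum of $P(Z\ne Z')$
over all couplings of $Z\sim p$ and $Z'\sim p'$. The next two statements are
Theorem~1 and Lemma~1 of \cite{wang}.

\begin{theorem}\label{thm:naive}
(proof in Appendix~\ref{app:naive}.) Let any two values of
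$h(\theta,\cdot,\cdot)$ differ by at most $1$. For each $j$, if
$\hat g_j(\theta)\le0$ and $TV(p_j,\hat p_j)\le\gamma_j$, then
$g_j(\theta)\le\gamma_j$.
\end{theorem}

\begin{lemma}\label{lem:tv}
(proof in Appendix~\ref{app:naive}.) If $P(G=j)=P(\hat G=j)$, then
$TV(p_j,\hat p_j)\le P(\hat G\ne j\mid G=j)$.
\end{lemma}

\section{Robust approach: Soft group assignments}\label{sec:soft}

\subsection{Robust constraints}

Write $\pi_j=P(G=j)$ and $q_{jk}=P(G=j\mid\hat G=k)$. A \emph{soft assignment}
$w$ gives a probability vector $w(\cdot\mid\hat y,y,k)$ on the true groups to
each triple $(\hat y,y,k)$. Let $\cW(\theta)$ be the set of assignments that
agree with the noise model:
\begin{equation}\label{eq:W}
\E[w(j\mid\hat Y,Y,\hat G)\mid\hat G=k]=q_{jk}\qquad\text{for all }j,k.
\end{equation}
This set is compact and contains $w(j\mid\hat y,y,k)=q_{jk}$. Define
\[
g_j(\theta,w)=\frac{\E[h(\theta,X,Y)\,w(j\mid\hat Y,Y,\hat G)]}{\pi_j},
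\qquad
c_j(\theta)=\max_{w\in\cW(\theta)}g_j(\theta,w).
\]
The robust problem is
\begin{equation}\label{eq:robust}
\min_{\theta\in\Theta}\ f(\theta)\quad\text{s.t.}\quad
c_j(\theta)\le0\ \text{ for all }j.
\end{equation}
With $c=(c_1,\dots,c_m)$, its Lagrangian is
$\cL(\theta,\lambda)=f(\theta)+\ip{\lambda}{c(\theta)}$.

\subsection{Ideal algorithm}

Let $\Lambda=\{\lambda\in\R_+^m:\|\lambda\|_1\le R\}$, and let $\Pi_\Lambda$ be
the Euclidean projection onto $\Lambda$. Unmarked norms are Euclidean.
Algorithm~\ref{alg:ideal} is the ideal algorithm of \cite{wang}. Steps 2 and 3
may be carried out by any procedures that meet the stated tolerances.

\begin{algorithm}[ht]
\caption{The ideal algorithm of \cite{wang}}\label{alg:ideal}
\begin{algorithmic}[1]
\REQUIRE step size $\eta>0$, tolerances $\rho,\rho'\ge0$, any
$\lambda^{(1)}\in\Lambda$
\FOR{$t=1,\dots,T$}
\STATE Find a distribution $\hat\theta^{(t)}$ on $\Theta$ with
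$\E_{\theta\sim\hat\theta^{(t)}}[\cL(\theta,\lambda^{(t)})]
\le\inf_\theta\cL(\theta,\lambda^{(t)})+\rho$.
\STATE Estimate the gradient $c^{(t)}=\E_{\theta\sim\hat\theta^{(t)}}[c(\theta)]$
by a vector $\delta^{(t)}$ with $c^{(t)}-\delta^{(t)}\in[0,\rho']^m$.
\STATE Set $\lambda^{(t+1)}=\Pi_\Lambda(\lambda^{(t)}+\eta\delta^{(t)})$.
\ENDFOR
\STATE \textbf{return} the mixture
$\bar\theta=\frac1T\sum_{t=1}^T\hat\theta^{(t)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimality and feasibility]\label{thm:main}
(proof in Appendix~\ref{app:main}.) Let $0\le f\le B$ on $\Theta$, and let
$\theta^*$ be feasible for \eqref{eq:robust}. Run Algorithm~\ref{alg:ideal} with
$R=T^{1/4}$ and $\eta=R/(B_\lambda\sqrt T)$, where $B_\lambda>0$ and
$B_\lambda\ge\max_t\|c^{(t)}\|$. Then, for every $j$,
\[
\E_{\theta\sim\bar\theta}[f(\theta)]
\le f(\theta^*)+\frac{B_\lambda}{T^{1/4}}+\rho,
\qquad
\E_{\theta\sim\bar\theta}[c_j(\theta)]
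\le\frac{B+\rho}{T^{1/4}}+\frac{3B_\lambda}{2\sqrt T}+\rho'.
\]
\end{theorem}

Taking $\theta^*$ optimal gives Theorem~4 of \cite{wang}, with both of its
$O(T^{-1/4})$ terms made explicit. The proof uses no property of $h$.

\subsection{Best response in one oracle call}\label{sec:br}

It remains to supply Steps 2 and 3. As in \cite[Appendix C.1]{wang}, suppose that
$h(\theta,X,Y)$ depends on $X$ only through $\hat Y$. For a vector of thresholds
$s\in\R^{\hat m}$, one for each noisy group, let
\[
U_j(\theta,s)=\frac1{\pi_j}\,
\E\Big[q_{j\hat G}\,s_{\hat G}+\big(h(\theta,X,Y)-s_{\hat G}\big)_+\Big].
\]
This expectation involves only observed variables and the noise model.

\begin{theorem}[Best response]\label{thm:br}
(proof in Appendix~\ref{app:br}.) Let $\lambda\in\R_+^m$. Suppose that
$(\theta',\mathbf s')$ minimizes
\[
F(\theta,\mathbf s)=f(\theta)+\sum_{j=1}^m\lambda_jU_j(\theta,s^j),
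\qquad \theta\in\Theta,\quad \mathbf s=(s^1,\dots,s^m)\in(\R^{\hat m})^m,
\]
to within $\rho$. Then
$\cL(\theta',\lambda)\le\inf_\theta\cL(\theta,\lambda)+\rho$.
\end{theorem}

So the point mass at $\theta'$ is a valid choice in Step 2. The proof also shows
how to compute $c_j(\theta')$ exactly from quantiles of a variable with at most
four values, which gives Step 3 with $\rho'=0$. It shows as well that
$g_j\le c_j$, so the feasibility bound of Theorem~\ref{thm:main} holds for the
true groups.

Like \cite{wang}, we assume an oracle for a possibly nonconvex minimization over
$\theta$ and finitely many auxiliary scalars. Our oracle has a different
objective. Some change is needed: in the example of Appendix~\ref{app:example},
no mixture of the original oracle's answers is close to feasible.

\section{Conclusion}

The guarantee for soft group assignments rests on two elementary facts. A squared
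distance between multipliers telescopes, and the worst assignment for a group is
a threshold rule. We have not addressed the cost of the nonconvex minimization,
or the convergence of the practical gradient method of \cite{wang}. Since $F$
involves no constraint set that moves with $\theta$, it may be a useful starting
point for both questions.

\section*{Broader Impact}

Shorter proofs make fairness guarantees easier to audit. The guarantees here
hold on average over a randomized model, and they transfer to the true groups
only if the noise model is correct. They do not say whether the chosen groups or
metric suit a given application.

\appendix

\section{Proofs for Section~\ref{sec:naive}}\label{app:naive}

Both proofs are standard coupling arguments (see \cite{lindvall}). They work from
the definition of $TV$ and do not need the Kantorovich--Rubinstein theorem
invoked in \cite{wang}.

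\begin{proof}[Proof of Theorem~\ref{thm:naive}]
For any coupling of $Z\sim p_j$ and $Z'\sim\hat p_j$ we have
$h(\theta,Z)\le h(\theta,Z')+\Ind(Z\ne Z')$. Taking expectations, and then the
infimum over couplings, gives
$g_j(\theta)\le\hat g_j(\theta)+TV(p_j,\hat p_j)\le\gamma_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Draw an example conditionally on $G=j$. Keep it if $\hat G=j$, and otherwise
replace it by an example drawn conditionally on $\{\hat G=j,\,G\ne j\}$. By
hypothesis this event has the same probability as $\{G=j,\,\hat G\ne j\}$, so
the resulting pair $(X,Y)$ has law $\hat p_j$. A replacement occurs with
probability $P(\hat G\ne j\mid G=j)$.
\end{proof}

\section{Proofs for Section~\ref{sec:soft}}

\subsection{Optimality and feasibility}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $f^{(t)}=\E_{\theta\sim\hat\theta^{(t)}}[f(\theta)]$. Since $\theta^*$ is
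feasible and $\lambda^{(t)}\ge0$, Step 2 gives
\begin{equation}\label{eq:compare}
f^{(t)}+\ip{\lambda^{(t)}}{c^{(t)}}\le f(\theta^*)+\rho.
\end{equation}
Fix $u\in\Lambda$. Put $x=\lambda^{(t)}+\eta c^{(t)}$, $y=\lambda^{(t+1)}$ and
$\xi=c^{(t)}-\delta^{(t)}\in[0,\rho']^m$. As $y$ is the point of the convex set
$\Lambda$ nearest to $x-\eta\xi$, we have $\ip{x-\eta\xi-y}{u-y}\le0$. Together
with $y\ge0$, this gives
\[
\|y-u\|^2-\|x-u\|^2
=2\ip{x-y}{u-y}-\|x-y\|^2
\le2\eta\ip{\xi}{u-y}
\le2\eta\rho'\|u\|_1.
\]
Expand $\|x-u\|^2$ and apply \eqref{eq:compare}:
\[
\|\lambda^{(t+1)}-u\|^2-\|\lambda^{(t)}-u\|^2
\le2\eta\Big(f(\theta^*)+\rho+\rho'\|u\|_1-f^{(t)}-\ip{u}{c^{(t)}}\Big)
+\eta^2B_\lambda^2.
\]
Sum over $t$, drop $\|\lambda^{(T+1)}-u\|^2\ge0$ and divide by $2\eta T$. Since
$T=R^4$ and $\eta=1/(B_\lambda R)$, we obtain
\begin{equation}\label{eq:master}
\E_{\theta\sim\bar\theta}\big[f(\theta)+\ip{u}{c(\theta)}\big]
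\le f(\theta^*)+\rho+\rho'\|u\|_1
+\frac{B_\lambda}{2R}\Big(1+\frac{\|\lambda^{(1)}-u\|^2}{R^2}\Big).
\end{equation}

\textbf{Optimality.} Take $u=0$ in \eqref{eq:master} and use
$\|\lambda^{(1)}\|\le R$.

\textbf{Feasibility.} Take $u=Re_j$, where $e_j$ is the $j$th unit vector. Both
$u$ and $\lambda^{(1)}$ are nonnegative, so $\|\lambda^{(1)}-u\|^2\le2R^2$. With
$0\le f\le B$, inequality \eqref{eq:master} gives
$R\,\E_{\theta\sim\bar\theta}[c_j(\theta)]\le B+\rho+R\rho'+3B_\lambda/(2R)$.
Divide by $R$.
\end{proof}

\subsection{Best response over $\theta$}\label{app:br}

Theorem~\ref{thm:br} follows once the maximum over assignments is written as a
minimum over thresholds.

\begin{lemma}[Threshold form of the robust constraint]\label{lem:threshold}
In the setting of Section~\ref{sec:br}, for all $\theta$ and $j$,
\[
g_j(\theta)\le c_j(\theta)=\min_{s\in\R^{\hat m}}U_j(\theta,s).
\]
\end{lemma}

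\begin{proof}
Put $H=h(\theta,X,Y)$ and $S=s_{\hat G}$. If $0\le W\le1$, then
$(H-S)W\le(H-S)_+$, which is \eqref{eq:pointwise}. If also
$\E[W\mid\hat G]=q_{j\hat G}$, taking expectations gives
$\E[HW]/\pi_j\le U_j(\theta,s)$. Apply this to $W=\Ind(G=j)$, and to
$W=w(j\mid\hat Y,Y,\hat G)$ for $w\in\cW(\theta)$. It follows that $g_j(\theta)$
and $c_j(\theta)$ are at most $U_j(\theta,s)$ for every $s$.

It now suffices to find $s$ and $w\in\cW(\theta)$ that give equality in
\eqref{eq:pointwise}. The variable $H$ is a function of the four cells
$(\hat y,y)$. Let $s_k$ be the least of its values with
$P(H>s_k\mid\hat G=k)\le q_{jk}$. By minimality,
$P(H\ge s_k\mid\hat G=k)\ge q_{jk}$. Set $w(j\mid\cdot,k)$ equal to $1$ on cells
with $H>s_k$, to $0$ on cells with $H<s_k$, and to a constant in $[0,1]$ on the
remaining cells. The two probability bounds let us choose the constant so that
the conditional mean is $q_{jk}$. Then \eqref{eq:pointwise} is an equality.

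Give the remaining weight to the groups $i\ne j$ in proportion to $q_{ik}$:
\[
w(i\mid\cdot,k)=\big(1-w(j\mid\cdot,k)\big)\,\frac{q_{ik}}{1-q_{jk}}.
\]
(If $q_{jk}=1$, then $w(j\mid\cdot,k)\equiv1$ and we set the other weights to
$0$.) The weights are nonnegative, sum to $1$ and satisfy \eqref{eq:W}, so
$w\in\cW(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:br}]
Since $\lambda\ge0$, Lemma~\ref{lem:threshold} gives
$\cL(\theta,\lambda)=\min_{\mathbf s}F(\theta,\mathbf s)$. Hence
\[
\cL(\theta',\lambda)\le F(\theta',\mathbf s')\le\inf F+\rho
=\inf_\theta\cL(\theta,\lambda)+\rho.\qedhere
\]
\end{proof}

\section{Discussion of the original best-response routine}\label{app:example}

None of the proofs above depends on this appendix. It explains why we replace
Algorithm~3 of \cite{wang} instead of reproving its guarantee.

That routine repeatedly fixes assignments $\mathbf w=(w_1,\dots,w_m)$ and asks an
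oracle to minimize
\[
\ell(\theta,\mu,\mathbf w;\lambda)
=f(\theta)+\sum_j\lambda_j\Big(g_j(\theta,w_j)
-\sum_v\mu_{j,v}\,r_v(\theta,w_j)\Big)
\]
to within $\kappa$, over $\theta$ and bounded multipliers $\mu\ge0$. Here the
inequalities $r_v\le0$ say that \eqref{eq:W} holds up to an error $\tau>0$. The
routine takes an ascent step in $\mathbf w$ after each call, and returns the
uniform mixture of the $Q$ models found. Theorem~5 of \cite[Appendix D.2]{wang}
states that this mixture is a best response up to $\kappa+O(Q^{-1/2})$. Its proof
equates the maximum over $\mathbf w$ of an average over iterates with the average
of the maxima. The latter can be larger, and the conclusion can fail.

\textbf{An example.} Let $m=\hat m=2$, and let $Y$, $G$ and $\hat G$ be
independent and uniform. For a constant $b$, take
\[
\Theta=\{0,\tfrac12,1\},\qquad
\phi(X;\theta)=-1-2\theta(1-\theta),\qquad
h(\theta,X,Y)=b+(\theta-\tfrac12)(2Y-1).
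\]
The expected hinge loss is $f(\theta)=1+\theta(1-\theta)$. Since $\hat Y=0$
always, $r_v$ does not depend on $\theta$, and $g_j(\theta,w)$ is affine in
$\theta$. So for all $\mu$, $\mathbf w$ and $\lambda$, the value of $\ell$ at
$\theta=\frac12$ exceeds the mean of its values at $0$ and $1$ by exactly
$\frac14$. An oracle with $\kappa<\frac14$ therefore never returns
$\theta=\frac12$.

On the other hand, $c_j(\theta)=b+|\theta-\frac12|$. Indeed, for
$w\in\cW(\theta)$ the quantity $g_j(\theta,w)$ is a weighted mean of $h$, and one
of the choices $w(j\mid\hat y,y,k)=y$ or $1-y$ puts all the weight on the largest
value of $h$.

\textbf{Failure of the best response.} Take $b=\frac12$, $\kappa=0$ and
$\tau<\frac14$. Then $0\le g_j(\theta,w)\le1$ for every assignment, the
assignment $w\equiv\frac12$ gives $r_v=-\tau$ for all $v$, and the gradients in
$\mathbf w$ are bounded. These are the hypotheses of that theorem. For
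$\lambda=(1,0)$, the Lagrangian equals $2$ at $\theta\in\{0,1\}$ and $\frac74$ at
$\theta=\frac12$. The routine thus misses the best response by $\frac14$ for
every $Q$. If $\cL$ is defined using the relaxed constraints, the two values are
$2$ and $\frac74+\tau$, and a fixed gap remains.

\textbf{Failure of feasibility.} Take $b=0$. Then $\theta=\frac12$ is feasible,
while every mixture of the oracle's answers violates both robust constraints by
$\frac12$.

The example does not contradict Theorem~4 of \cite{wang}, which presupposes that
Step 2 meets its tolerance. Its metric $h$ is artificial, and it has no bearing
on the experiments in \cite{wang}, which use other algorithms.

\end{document}
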